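# How Much EVOI Can Choices Between Lotteries Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that may ask its user $n$ questions, each with $k$ responses, maximizes Expected Value of Information (EVOI) by asking which of several *sets* of decisions contains the best one. Choices between individual decisions are known to fall short. We ask how far short they fall, and whether choices between *lotteries* over decisions close the gap. Let $K=k^n$ and $T=n(k-1)$, with $n\ge2$. We show that choices between decisions guarantee exactly the fraction $T/K$ of the optimal EVOI, and that over arbitrary priors lotteries guarantee nothing more. When the agent starts out indifferent among its decisions, however, lotteries help exponentially. For fixed $k$ their guarantee becomes $\Theta((T/K)^{1/2})$, and it becomes $\Theta((T/K)^{1/3})$ when the prior on value differences is symmetric. Choices between decisions stay at $\Theta(T/K)$ in both cases. We also determine how these guarantees depend on the size of the lotteries and on extra questions. The matching impossibility results rest on a dimension-free inequality for adaptive linear measurements of a vector with bounded noise.

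## 1 Introduction

An agent that is unsure of its user's preferences can offer a few decisions and ask which is best. Cohn, Singh, and Durfee (2014) proved that, for a single question, no query with the same number of responses has higher Expected Value of Information (EVOI) than the best such *decision query*. They also showed by example that this fails for a sequence of questions. They restored optimality with *decision-set queries*, which require the user to optimize over as many as $k^n$ decisions in order to give one response.

There is another familiar way to ask about many decisions at once. The agent can offer lotteries, as in "Would you prefer a coin flip between routes A and B, or a coin flip between routes C and D?" The user then compares averages over sets instead of maxima. At first sight lotteries have little to offer. A lottery is never better to execute than its best component, and by the theorem of Cohn et al., a single lottery query is never more valuable than the best decision query. Any advantage must come from combining several responses.

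This paper determines the worst-case fraction of the optimal EVOI that trees of decision queries, and trees of lottery queries, can recover. For decision queries it is linear in the ratio of the query budget to $k^n$. For lotteries it follows a linear, square-root, or cube-root law, according to the class of priors. The linear law for arbitrary priors is exact, and the other laws are tight up to factors depending only on $k$.

## 2 Related Work

We compare our results with earlier work in three respects.

**Sufficiency of query sets.** Viappiani and Boutilier (2010, 2020) showed that optimal recommendation sets are myopically optimal choice queries. Cohn et al. (2014) compared choice queries with all other queries and introduced the nonmyopic benchmark used here. Their negative result is a strict inequality on a problem with four decisions. We know of no earlier determination of the worst-case loss. Guarantees for greedy nonmyopic policies, such as those of Chen et al. (2015), compare policies that draw on the same query set, whereas we compare query sets.

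**Lotteries in elicitation.** Standard gambles are central to Bayesian utility elicitation (Chajewska et al., 2000; Boutilier, 2002), and Golovin et al. (2010) choose pairs of lotteries adaptively to distinguish theories of risky choice. In our algorithms, lotteries serve to pool decisions.

**Adaptive linear measurements.** A comparison of two lotteries reveals the sign of a linear measurement. Our algorithms use established tools: random signs (Charikar et al., 2002), subsampling at several scales (Indyk and Woodruff, 2005), isolating and then recursively locating a large coordinate (Indyk et al., 2011; Davenport and Arias-Castro, 2012), and tournaments with increasingly long matches (Feige et al., 1994).

Arias-Castro et al. (2013) bound the ability of adaptive measurements to locate a spike in Gaussian noise. In our setting the noise is part of the payoff, so the agent could profit from Gaussian tails. Bounded noise can be treated through communication complexity (Bar-Yossef et al., 2004; Price and Woodruff, 2013), but converting bits to measurements there loses a logarithmic factor. Lemmas 1–3 treat a bounded noise distribution directly, without that loss. The step from Lemma 1 to Lemma 2 is in the spirit of the Harnack inequalities of Li and Yau (1986).

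## 3 Problem Formulation

### 3.1 Decisions and Query Trees

Let $U$ be a finite set of decisions. A model $\omega$ is drawn from a prior $\psi$, and decision $u$ has integrable value $V^u=V^u_\omega$. Without querying, the agent obtains $V^*=\max_u\mathbb E[V^u]$.

A $k$-response query is any rule that assigns to each $\omega$ a distribution on $k$ responses. Write $Q_k$ for the set of these queries and $M_t(Q)$ for the set of depth-$t$ trees built from a query set $Q$. The EVOI of a tree $\mu$ is
$$\mathrm{EVOI}(\mu,\psi)=\mathbb E\Big[\max_u\mathbb E[V^u\mid\text{responses}]\Big]-V^*.$$
Our benchmark is the best EVOI of an unrestricted depth-$n$ tree. With $K=k^n$, Cohn et al. (2014, Theorem 1 and Lemmas 1–2) show that
$$\mathrm{OPT}:=\sup_{\mu\in M_n(Q_k)}\mathrm{EVOI}(\mu,\psi)=\max_{u_1,\dots,u_K\in U}\mathbb E\Big[\max_iV^{u_i}\Big]-V^*.\tag{1}$$

Fix a maximizing list $u_1,\dots,u_K$ and a decision $u_0$ with $\mathbb E[V^{u_0}]=V^*$. Put $X_i=V^{u_i}-V^{u_0}$ and write $x^+=\max(x,0)$. Then
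$$\mathbb E\Big[\max_iX_i^+\Big]\ge \mathrm{OPT}.\tag{2}$$

The *gain* of a querying procedure is the expected value of its final decision minus $V^*$. We allow procedures to randomize, since fixing their coins gives a tree whose EVOI is at least that gain.

### 3.2 Query Forms

**Lottery Queries.** A lottery query lists $k$ distributions $\pi_1,\dots,\pi_k$ on $U$. The response is the smallest $j$ maximizing $\sum_u\pi_j(u)V^u$. Repeats are allowed, so binary comparisons are included. The *width* of the query is the size of the union of the supports. For $k\le w\le\infty$, let $L_{k,w}$ be the set of lottery queries of width at most $w$.

**Decision Queries.** The set $D_k\subseteq L_{k,k}$ consists of the lottery queries in which every $\pi_j$ is a point mass.

### 3.3 Classes of Priors

A prior is **tied** if all decisions have the same expected value. It is **symmetric** if the array $(V^u-V^{u'})_{u,u'}$ has the same distribution as its negative. Symmetric priors are tied. For example, identically distributed values give a tied prior, and linear utilities $V^u=\langle\omega,\phi(u)\rangle$ give a symmetric prior when $\omega$ and $-\omega$ have the same law.

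We let the restricted tree have any depth $t\ge n$, and set
$$T=t(k-1).$$
For a class $\mathcal P$ of problems, the *guarantee* of a query set $Q$ is
$$R_{\mathcal P}(Q)=\inf\ \frac{\sup_{\mu\in M_t(Q)}\mathrm{EVOI}(\mu,\psi)}{\mathrm{OPT}},$$
where the infimum is over problems in $\mathcal P$ with $\mathrm{OPT}>0$. For $t=n$ and the class of all problems, EVOI-sufficiency means that the guarantee is one.

If $T\ge K-1$, decision queries can find the best of $u_1,\dots,u_K$ by elimination. We therefore assume throughout that $T\le K-2$. This covers $t=n\ge2$, and it implies $K\ge4$.

## 4 Summary of Theoretical Results

We establish the following guarantees. The constants hidden by $\Theta_k$ depend only on $k$.

| Priors | Decision queries $D_k$ | Lottery queries $L_{k,w}$ |
|---|---|---|
| All | exactly $T/K$ | exactly $T/K$ |
| Tied | $\Theta_k(T/K)$ | $\Theta_k\big(\min\{wT/K,\ (T/K)^{1/2}\}\big)$ |
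| Symmetric | $\Theta_k(T/K)$ | $\Theta_k\big(\min\{wT/K,\ (T/K)^{1/3}\}\big)$ |

1. (*Over arbitrary priors, lotteries do not improve the guarantee.*) Section 5 proves the first row.
2. (*No class in the table makes lotteries sufficient.*) Section 6 proves the upper bounds in the other rows, using problems with i.i.d. decision values. Recovering a constant fraction of OPT requires $T=\Omega(K)$.
3. (*For an indifferent agent, lotteries help exponentially.*) Section 7 gives matching algorithms. With $t=n$ binary queries of unlimited width, the three guarantees have orders $n/2^n$, $(n/2^n)^{1/2}$, and $(n/2^n)^{1/3}$.

## 5 Query Selection under Arbitrary Priors

Pooling fails when bad decisions are bad on very different scales, because one term then determines each comparison. This observation gives an exact answer.

**Theorem 1.** *(Decision queries and lottery queries both guarantee exactly $T/K$.)*

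For every $w\ge k$,
$$R_{\rm all}(D_k)=R_{\rm all}(L_{k,w})=T/K.$$

*Proof.* For the lower bound, sample $T$ of the indices $1,\dots,K$ without replacement. Start with $u_0$ as incumbent. Each query compares the incumbent with $k-1$ new sampled decisions, and the winner becomes the incumbent. A maximizer of $X_i$ is sampled with probability at least $T/K$, so by (2) the gain is at least $(T/K)\mathrm{OPT}$.

For the upper bound, let $U=\{0,1,\dots,K\}$. Draw $I$ uniformly from $\{1,\dots,K\}$, and independently draw i.i.d. $\xi_1,\dots,\xi_K$ with $\ln\xi_i$ uniform on $[0,\Lambda]$. Set
$$V^0=0,\qquad V^I=1,\qquad V^i=-\xi_i\quad(i\ne0,I).$$
Then $V^*=0$ and $\mathrm{OPT}=1$. Fix a lottery tree and a decision at each leaf.

For two distinct lotteries in one query, let $a\in\mathbb R^K\setminus\{0\}$ be the difference of their probabilities on $1,\dots,K$. Call $i$ *dominant* for this pair if
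$$|a_i|\xi_i>\sum_{l\ne i}|a_l|\xi_l.$$
If no index is dominant, the two largest terms are nonzero and within a factor $K$ of each other. This has probability at most $K^2\ln K/\Lambda$. The tree contains at most $k^{t+2}$ pairs. Hence every pair has a dominant index, except with probability at most $\varepsilon=k^{t+2}K^2\ln K/\Lambda$.

Fix such a $\xi$, and run the tree on the value vector $(0,-\xi_1,\dots,-\xi_K)$. At each query on the resulting path, mark the dominant index of each pair containing the chosen lottery. At most $T$ indices are marked. If $I$ is unmarked, replacing $-\xi_I$ by $1$ alters none of these dominant terms and enlarges no other term in absolute value. The true responses therefore follow the same path.

Thus all unmarked values of $I$ lead to the same decision, and there are at least $K-T\ge2$ of them. The values of that decision in these cases sum to at most zero: either all are zero, or at most one equals $1$ and the others are at most $-1$. Each marked value of $I$ contributes at most $1$. So the EVOI is at most $T/K+\varepsilon$, uniformly over trees. Let $\Lambda\to\infty$. □

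## 6 Limits of Lottery Queries under Tied and Symmetric Priors

The preceding construction makes most decisions very poor in expectation. For tied priors we instead hide rare valuable decisions, called *spikes*, in bounded noise.

### 6.1 Locating a Spike in Bounded Noise

Call a Borel set $C\subseteq\mathbb R^K$ a *$T$-cylinder* if $C+\ker P=C$ for some orthogonal projection $P$ of rank at most $T$. The response to a lottery query depends on $k-1$ linear functionals of the values. Thus, when $|U|=K$, the leaves of a depth-$t$ lottery tree partition the value vectors into $T$-cylinders. The projection may differ from leaf to leaf.

Let $\varphi(z)=\cos^2z$ for $|z|<\pi/2$, and $\varphi(z)=0$ otherwise. Let $Z\in\mathbb R^K$ have density
$$f(z)=(2/\pi)^K\prod_l\varphi(z_l).$$
Fix $h\ge1$ and $\delta=\pi/4$. With $e_j$ the $j$th coordinate vector, define
$$\Delta_j^rF(x)=\frac{F(x+re_j)+F(x-re_j)}2-F(x),\qquad \mathcal G_i=\sum_{j\ne i}\Delta_j^h+16h^2\sum_j\Delta_j^\delta.$$
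The operator $\mathcal G_i$ generates a continuous-time random walk with long and short coordinate steps. The short steps will compensate for the boundary of the support of $f$.

**Lemma 1.** *(The walk removes probability from a cylinder slowly.)*

Let $C$ be a $T$-cylinder and $F(x)=\Pr(Z+x\in C)$. For all $i$ and $x$,
$$\mathcal G_iF(x)\ge-352h^2T\,F(x).$$

*Proof.* Translates of cylinders are cylinders, so take $x=0$. If $F(0)=0$ the claim is immediate. Otherwise define
$$b_l=\mathbb E[\sec^2Z_l\mid Z\in C]<\infty.$$
We bound each difference in two ways.

First, for $|z|<\pi/2$ and every real $v$,
$$\sqrt{\varphi(z-v)\varphi(z+v)}\ge\varphi(z)(1-v^2\sec^2z)^+.$$
Indeed, the right side vanishes unless $|v|<\cos z\le\pi/2-|z|$. In that case the left side equals $\cos^2z-\sin^2v\ge\cos^2z-v^2$. Multiply over coordinates, and use the arithmetic–geometric mean inequality together with $\prod_l(1-c_l)^+\ge1-\sum_lc_l$ for $c_l\ge0$. For $v\in\mathbb R^K$ and $f(z)>0$, this gives
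$$\frac{f(z-v)+f(z+v)}2\ge f(z)\Big(1-\sum_lv_l^2\sec^2z_l\Big).$$
Since $C$ is a cylinder, $F(\pm re_j)=F(\pm rPe_j)$. Taking $v=rPe_j$ and integrating over $C$ yields
$$\frac{\Delta_j^rF(0)}{F(0)}\ge-r^2\sum_lP_{lj}^2b_l.\tag{3}$$

Second, if $|z|<\pi/2$, one of $z\pm\delta$ lies in $[-\pi/4,\pi/4]$. The average of $\varphi(z+\delta)$ and $\varphi(z-\delta)$ is therefore at least $1/4=\varphi(z)\sec^2(z)/4$. Hence
$$\frac{\Delta_j^\delta F(0)}{F(0)}\ge \frac{b_j}4-1.\tag{4}$$

Let $N=\{l:b_l>32\}$ and $\beta=\sum_{l\in N}b_l$. Because $P$ is an orthogonal projection,
$$\sum_jP_{lj}^2=P_{ll}\le1,\qquad\sum_lP_{ll}\le T,\qquad\sum_{j\ne l}P_{lj}^2=P_{ll}-P_{ll}^2\le\tfrac14.$$
Apply (4) for $j\in N$ and (3) for $j\notin N$. Since $\delta^2<5/8$,
$$\sum_j\frac{\Delta_j^\delta F(0)}{F(0)}\ge\frac\beta4-\frac\beta{32}-\frac58\Big(\frac\beta4+32T\Big)=\frac\beta{16}-20T.$$
For the long steps, (3) gives
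$$\sum_{j\ne i}\frac{\Delta_j^hF(0)}{F(0)}\ge-h^2(\beta+32T).$$
Adding $16h^2$ times the short-step inequality cancels $\beta$ and proves the claim. □

**Lemma 2.** *(On cylinders, one distribution dominates every spike position.)*

There is a random vector $W$, independent of $Z$, such that for every $T$-cylinder $C$ and every $i$,
$$\Pr(Z+he_i\in C)\le2000h^2T\,\Pr(Z+W\in C).$$

*Proof.* Put $\lambda=352h^2T$ and $\tau=1/(\lambda+1)$. Let $W$ be the position at time $\tau$ of the walk started at zero with generator $\sum_j(\Delta_j^h+16h^2\Delta_j^\delta)$. Its law depends on neither $C$ nor $i$.

Given $i$, write this walk as a sum of independent walks $W'$ and $W''$ with generators $\mathcal G_i$ and $\Delta_i^h$. The function $F$ of Lemma 1 is bounded and the jump rates are finite, so
$$\frac{d}{dr}\mathbb E F(x+W'_r)=\mathbb E\,\mathcal G_iF(x+W'_r)\ge-\lambda\,\mathbb EF(x+W'_r).$$
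Thus $\mathbb EF(x+W'_\tau)\ge e^{-\lambda\tau}F(x)$. Also $W''_\tau=he_i$ with probability at least $\tau e^{-\tau}/2$. Therefore
$$\Pr(Z+W\in C)=\mathbb EF(W)\ge\frac\tau2e^{-(\lambda+1)\tau}F(he_i)=\frac{F(he_i)}{2e(\lambda+1)}.$$
Finally, $2e(\lambda+1)\le706e\,h^2T\le2000h^2T$. □

**Lemma 3.** *($T$ measurements multiply the chance of finding a spike by $O(h^2T)$.)*

Let $S$ be independent of $Z$, with i.i.d. coordinates in $\{-h,0,h\}$ satisfying $\Pr(S_l=h)=a$ and $\Pr(S_l=0)\ge1/2$. Partition $\mathbb R^K$ into finitely many $T$-cylinders, each labeled by an index. If $J$ is the label of the cell containing $Z+S$, then
$$\Pr(S_J=h)\le4000\,a\,h^2T.$$

*Proof.* For a cell $C$ with label $i$,
$$\begin{aligned}\Pr(Z+S\in C,\ S_i=h)&=\frac a{\Pr(S_i=0)}\Pr(Z+S+he_i\in C,\ S_i=0)\\&\le2a\Pr(Z+S+he_i\in C)\\&\le4000\,a\,h^2T\,\Pr(Z+S+W\in C).\end{aligned}$$
The last step applies Lemma 2 to $C-S$, conditionally on $S$, with $W$ independent of $(Z,S)$. Now sum over cells. □

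### 6.2 Upper Bounds on the Guarantee

**Theorem 2.** *(Lotteries cannot beat the square-root and cube-root laws.)*

With absolute implied constants,
$$R_{\rm tied}(L_{k,w})=O\big(\min\{wT/K,(T/K)^{1/2}\}\big),\qquad R_{\rm sym}(L_{k,w})=O\big(\min\{wT/K,(T/K)^{1/3}\}\big).$$

*Proof.* We give three problems, each with $K$ decisions and i.i.d. values. In each, $J$ is the decision chosen after an arbitrary lottery tree. We use $1-(1-1/K)^K>0.63$.

*Width.* Let $V^l$ equal $1$ or $-1$ with probability $1/K$ each, and $0$ otherwise. This prior is symmetric, hence tied. We have $V^*=0$ and $\mathrm{OPT}\ge0.63-K^{-K}\ge1/2$. The path taken by the all-zero vector involves at most $tw+1$ decisions, including the final one. Unless one of these has nonzero value, the agent obtains zero. So the EVOI is at most $2(tw+1)/K$.

*Cube root.* Let $h=(K/T)^{1/3}$ and $V=Z+S$, where $S_l$ equals $h$ or $-h$ with probability $1/K$ each, and $0$ otherwise. This prior is symmetric and $V^*=0$. Choosing an index that maximizes $S_l$ shows that $\mathrm{OPT}\ge h/2$. By Lemma 3,
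$$\mathbb E[V^J]\le\pi/2+h\Pr(S_J=h)\le\pi/2+4000h^3T/K=O(1).$$
The ratio is $O(1/h)$.

*Square root.* Let $\alpha=\sqrt{T/K}$ and $a=1/\sqrt{TK}\le1/2$. Independently, let $A_l$ be Bernoulli with mean $\alpha$, and let $S_l$ equal $4$ with probability $a$ and $0$ otherwise. Set
$$V^l=A_l(Z_l+S_l-2).$$
This prior is tied, with $V^*=\alpha(4a-2)\in[-2\alpha,0]$.

Since $\alpha a=1/K$, some index has $A_l=1$ and $S_l=4$ with probability greater than $0.63$. Given $(A,S)$, such an index has mean value $2$, and every index has mean value at least $-2$. Hence $\mathrm{OPT}\ge2(0.63)-2(0.37)>1/2$.

Because $|Z_l|<2$, we have $V^J\le4\cdot\mathbf 1\{S_J=4\}$. Conditionally on $A$, the leaves are $T$-cylinders in the variable $Z+S$. Lemma 3 with $h=4$ bounds the EVOI by
$$4\Pr(S_J=4)+2\alpha\le256000\,aT+2\alpha=O\big(\sqrt{T/K}\big).\qquad\square$$

## 7 Algorithms and Computational Complexity

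The matching algorithms rest on a dichotomy. If typical value differences are small, pooling can locate a spike among many decisions. If they are large enough to obstruct pooling, then under a tied or symmetric prior the agent can profit from those differences themselves.

### 7.1 Pooled Search

Given $k$ linear forms in $X$ that together involve $r$ indices, a lottery query of width at most $r+1$ can ask which form is largest. Start from the uniform distribution on $u_0$ and the decisions involved. To represent $\sum_i a_iX_i$, transfer mass $\varepsilon a_i$ from $u_0$ to $u_i$ for each $i$, using one sufficiently small $\varepsilon>0$ for all the forms.

We treat tied priors ($p=1$) and symmetric priors ($p=2$) together. For a realization $x$ of $X$, define
$$y_l=\begin{cases}x_l^+&p=1,\\|x_l|&p=2,\end{cases}\qquad M=\max_ly_l,\qquad s=\Big(\frac1K\sum_l|x_l|^p\Big)^{1/p}.$$
In this subsection $x$ is fixed, and probabilities refer to the algorithm's coins. A *group* is a list of slots, each holding an independent uniform index from $\{1,\dots,K\}$.

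**Search$(d)$.** Draw a group of $k^d$ slots, and give a slot holding $l$ the weight $x_l$. If $p=2$, multiply the weights by independent uniform signs, ask whether their total is nonnegative, and reverse all signs if it is not. Next, split the group into $k$ equal blocks, ask which has the largest total weight, and recurse on that block. Nominate the index in the final slot. This takes at most $d+1$ queries.

**Lemma 4.** *(Search finds a slot that dominates its group.)*

Conditionally on a given slot holding $l$, where $y_l>0$, Search$(d)$ misses that slot with probability at most $12k^ds^p/y_l^p$. Consequently, if $y_l^p\ge24k^ds^p$ or $d=0$, it nominates $l$ with probability at least $k^d/(2K)$.

*Proof.* For $p=1$, the search succeeds whenever $x_l$ exceeds the sum of the absolute weights of the other slots. That sum has mean at most $k^ds$, so Markov's inequality applies.

For $p=2$, consider the whole group and the $k$ blocks offered at each level on the route to the given slot. Define the *remainder* of each as its total before any reversal, omitting the given slot. If all remainders have magnitude below $y_l/2$, the first query makes the slot's weight positive, and every later query selects its block. The second moments of the remainders sum to at most
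$$s^2\Big(k^d+\sum_{r=1}^dk\cdot k^{d-r}\Big)\le3k^ds^2.$$
Chebyshev's inequality and a union bound give the first claim.

For the consequence, sum over the $k^d$ disjoint events that a particular slot holds $l$ and is reached. The case $d=0$ is immediate. □

To obtain the right dependence on $T$, we screen several groups before searching one. For an integer $m\ge24$, put $g=k^m$, and let $B$ be the power of two with $m/48<B\le m/24$.

**Screen$(m)$.** Draw $B$ groups of size $g$ and hold a knockout tournament among them. Apply the search to the winning group.

- For $p=1$, a match is one query comparing the two groups' sums of $x_l$.
- For $p=2$, a match in round $r$ is decided by a majority of $2r-1$ games. Each game uses fresh uniform signs to form signed totals $Y,Y'$ of the two groups, and asks whether $Y\ge Y'$ and whether $Y\ge-Y'$. The first group wins if the answers agree. When $|Y|\ne|Y'|$, this selects the larger magnitude.

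The tournament uses at most $2B\sum_{r\ge1}(2r-1)2^{-r}=6B$ queries. All queries have width at most $2g+1$.

Set $\eta=2^{-20}$ and $H=\{l:y_l^p>M^p/B\}$.

**Lemma 5.** *(Screening works when the background is small and large coordinates are rare.)*

Suppose $M>0$, $gs^p\le\eta M^p$, and $|H|\le K/(8Bg)$. If $y_i=M$, then Screen$(m)$ nominates $i$ with probability at least $Bg/(2K)$.

*Proof.* Condition on a given slot holding $i$. It suffices to show that this slot is reached with probability at least $1/2$, and then sum over the $Bg$ slots. We bound four bad events.

1. *Another slot holds an index in $H$.* This has probability at most $1/8$.

2. *In some group, the sum of $y_l^p\mathbf 1\{l\notin H\}$, omitting the given slot, exceeds $M^p/128$.* Each such sum has mean at most $\eta M^p\le M^p/256$ and variance at most $\eta M^{2p}/B$. Chebyshev's inequality and a union bound give probability at most $256^2\eta=1/16$.

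3. *Neither event above occurs, but the slot's group loses a match.* For $p=1$, every rival total is at most $M/128$. A loss therefore requires the other absolute weights in the slot's group to sum to at least $M/2$, which has probability at most $2\eta$.

   For $p=2$, condition on all the indices. A game can be lost only if the remainders $\rho,\rho'$ of the two groups satisfy $|\rho|+|\rho'|\ge M$. Each has second moment at most $M^2/128$, so this has probability at most $1/32$. The match in round $r$ is then lost with probability at most $\binom{2r-1}{r}32^{-r}\le8^{-r}$. These bounds sum to at most $1/7$.

4. *The search, if run on the slot's group, misses the slot.* By Lemma 4 this has probability at most $12\eta$.

The four bounds sum to less than $1/2$. □

### 7.2 Matching Guarantees

We turn nominations into a decision by starting with $u_0$ as incumbent and comparing each nominee with the incumbent. Including this comparison, one Screen uses at most $6B+m+2\le3m/2$ queries.

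**Theorem 3.** *(Lotteries attain the square-root and cube-root laws.)*

For every $w\ge k$,
$$R_{\rm tied}(L_{k,w})=\Theta_k\big(\min\{wT/K,(T/K)^{1/2}\}\big),\qquad R_{\rm sym}(L_{k,w})=\Theta_k\big(\min\{wT/K,(T/K)^{1/3}\}\big).$$
In both classes the guarantee of $D_k$ is $\Theta_k(T/K)$.

*Proof.* The upper bounds are Theorem 2. The statement about $D_k$ follows from Theorems 1 and 2 with $w=k$.

For the lower bounds, fix a problem and let $\Gamma$ be the supremum of EVOI over $M_t(L_{k,w})$. Put
$$\gamma=\min\{w/3,\ (K/t)^{p/(p+1)}\}.$$
It suffices to prove $\Gamma=\Omega_k(t\gamma/K)\cdot\mathrm{OPT}$. If $\gamma<k^{24}$, Theorem 1 gives this. Otherwise set
$$m=\lfloor\log_k\gamma\rfloor,\qquad g=k^m,\qquad\theta=tg/K.$$
Then
$$24\le m\le 2n/3\le2t/3,\qquad 2g+1\le w,\qquad \frac{t\gamma}{kK}\le\theta\le g^{-1/p}.$$
So each Search$(d)$ with $d\le m$ fits within the depth and width limits. So do $\lfloor2t/(3m)\rfloor\ge t/(3m)$ independent runs of Screen$(m)$.

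*Scores and gains.* Define a procedure's *score* at $x$ as the expected maximum of $y_l$ over its nominees. Write $\sigma_d$ for the score of Search$(d)$ and $\sigma_*$ for that of the repeated Screen. The gain is the expected maximum of $X_l^+$ over the nominees. For $p=1$ this equals the expected score.

For $p=2$, the random signs make the law of the nominees depend only on $(|x_l|)_l$. Since $X$ and $-X$ have the same law, the maxima of $X_l^+$ and of $(-X_l)^+$ over the nominees have equal expectations. The gain is therefore at least half the expected score. In both cases,
$$\mathbb E\sigma_d\le2\Gamma,\qquad\mathbb E\sigma_*\le2\Gamma.\tag{5}$$

*A pointwise bound.* Let $d'=\lfloor\log_k(g/B)\rfloor$ and $\bar s=s\,\mathbf 1\{gs^p>\eta M^p\}$. We claim that for every $x$,
$$\theta M\le\eta^{-1}\bar s+16k\,\sigma_{d'}+576\,\sigma_*.\tag{6}$$
Assume $M>0$. There are three cases.

If $gs^p>\eta M^p$, then $\bar s\ge\eta g^{-1/p}M\ge\eta\theta M$.

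If $gs^p\le\eta M^p$ and $|H|>K/(8Bg)$, every $l\in H$ satisfies $y_l^p\ge24k^{d'}s^p$ and $y_l\ge M/B$. Lemma 4 gives
$$\sigma_{d'}\ge|H|\,\frac{k^{d'}}{2K}\,\frac MB\ge\frac M{16kB^3}\ge\frac{\theta M}{16k},$$
where we used $B^3\le2^{12B}\le g^{1/2}\le1/\theta$.

In the remaining case, Lemma 5 applies to each Screen. The number of runs times $Bg/(2K)$ is at least $\theta/288$, so
$$\sigma_*\ge M(1-e^{-\theta/288})\ge\theta M/576.$$
This proves (6).

*Profiting from a large background.* We show that $\mathbb E\bar s=O_k(\Gamma)$. For $p=1$, the tie gives $\mathbb E|X_l|=2\mathbb EX_l^+$. Hence $\mathbb E\bar s\le\mathbb Es=2\mathbb E\sigma_0$, and (5) applies.

For $p=2$, fix $x$ with $\bar s>0$. For each $l$, let $d(l)$ be the largest $d\in\{0,\dots,m\}$ with $x_l^2\ge24k^ds^2$, or $0$ if there is none. With $c=1024\sqrt k$,
$$|x_l|\le c\,k^{d(l)/2}s.$$
This follows from maximality when $d(l)<m$, and from $M^2<gs^2/\eta$ when $d(l)=m$. By Lemma 4,
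$$\sum_{d=0}^mk^{-d/2}\sigma_d\ge\sum_l\frac{k^{d(l)/2}|x_l|}{2K}\ge\sum_l\frac{x_l^2}{2cKs}=\frac{\bar s}{2c}.$$
Since $\sum_dk^{-d/2}<4$, (5) gives $\mathbb E\bar s\le16c\,\Gamma$.

Taking expectations in (6) now yields $\theta\,\mathbb EM=O_k(\Gamma)$. By (2), $\mathbb EM\ge\mathrm{OPT}$, which completes the proof. □

Symmetry can be dropped if values are nonnegative and we measure the agent's total value instead of its gain.

**Corollary 1.** *(For nonnegative values, total value obeys the cube-root law.)*

Over all problems with nonnegative values that are not almost surely all zero, the worst-case ratio of $V^*+\Gamma$ to $V^*+\mathrm{OPT}$ is
$$\Theta_k\big(\min\{wT/K,(T/K)^{1/3}\}\big).$$

*Proof.* Take $p=2$. If $\gamma<k^{24}$, the lower bound follows from Theorem 1. Otherwise, observe that
$$\max(V^{u_0},V^{u_l})\ge|X_l|.$$
Every expected score is thus at most $V^*+\Gamma$. This replaces (5), the only place where symmetry was used, and gives $\theta\,\mathbb EM=O_k(V^*+\Gamma)$. The lower bound follows because $\mathrm{OPT}\le\mathbb EM$ and $\theta V^*\le V^*$.

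For the upper bound, replace the negative spikes by zero in the first two problems of Theorem 2, and add $\pi/2$ to all values in the second. The unrestricted total values are at least $1/2$ and $h/2$, respectively. The same arguments bound the lottery trees' total values by $(tw+1)/K$ and $\pi+4000$. □

### 7.3 Computation

The algorithms need the prior only to choose $u_0,\dots,u_K$. The set function
$$A\mapsto\mathbb E\Big[\max_{u\in A\cup\{u_0\}}V^u\Big]-V^*$$
is monotone, submodular, and zero at the empty set. As in Viappiani and Boutilier (2010), one can therefore select the list greedily. After $K$ steps, (2) holds with a factor $1-1/e$ (Nemhauser et al., 1978), at a cost of $O(K|U|)$ evaluations.

The agent need not work out which procedure is best. It can choose with equal probability among the repeated Screen, Search$(d')$, and Search$(d)$ with $d\in\{0,\dots,m\}$ drawn proportionally to $k^{-d/2}$. The inequalities in the proof of Theorem 3 show that this mixture has the stated order of gain. Each query can be written down with $O(kg)$ arithmetic operations, and no posterior updates are required.

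## 8 Discussion

Trees of decision queries can lose all but an exponentially small fraction of the available EVOI, and that fraction is exactly $n(k-1)/k^n$ at equal depths $n\ge2$. Lotteries leave this worst case unchanged. For an initially indifferent agent, however, they improve the guarantee in proportion to their width, until it reaches a square-root limit, or a cube-root limit under symmetry. A query form that is redundant for myopic selection can therefore be exponentially more valuable for nonmyopic selection.

The constants in Theorems 2 and 3 are large, and we have not determined the best dependence on $k$. Our positive results also assume a user who compares expected values exactly, and the full square-root and cube-root gains at equal depths require exponentially wide lotteries. Theorem 2 shows that this width is necessary. Its root bounds also survive a more precise user: they use only the fact that leaves are cylinders, so they hold even if each response reports $k-1$ lottery values to any finite precision.
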